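\documentclass[a4paper,11pt]{article}
\usepackage[scale={0.75,0.9},centering,includeheadfoot]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}{Example}
\newtheorem{rem}{Remark}
\newtheorem{Theorem}{Theorem}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\df}{df}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Pen}{Pen}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\tE}{\widetilde{\mathsf{E}}}
\newcommand{\pN}{\mathsf{N}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\md}{\,\mathrm{d}}
\allowdisplaybreaks

\title{\bf Type G Mat\'ern fields and non-stationary Gaussian fields: a likelihood comparison for every data set}
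\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}\begin{minipage}{0.9\textwidth}
\noindent{\bf Abstract:}
Spatial data that vary rapidly in some places and slowly in others can be described by a non-stationary Gaussian field or by a non-Gaussian field with constant parameters. We compare the two descriptions for Mat\'ern SPDE models with Gaussian measurement noise. For symmetric type G$_3$ and G$_4$ driving noise, such as normal inverse Gaussian or Laplace noise, we prove that the log-likelihood is at least that of any Gaussian model with the same operator and spatially varying noise variances, minus an explicit penalty. This holds for every design and every data set. The variances need no smoothness and may be chosen after seeing the data, and for type G$_3$ the cross-covariances of the noise may vary too. Under polynomial bounds on the model, and for suitable noise parameters, the type G log-likelihood of $n$ observations lies between two Gaussian profile log-likelihoods, each penalised by a multiple of $\log n$ times the effective degrees of freedom. For univariate finite element models with a well-conditioned design, suitably tuned Laplace noise attains the minimax penalty, including its leading constant. In contrast, on a periodic lattice every mixture of stationary Gaussian fields loses a power of $n$ against a Gaussian model with at most one degree of freedom.

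\vspace{0.3cm}\noindent{\bf Key words:}
Determinantal point processes; Non-Gaussian models; Non-stationarity; Oracle inequalities; Stochastic partial differential equations.
\end{minipage}\end{center}

\section{Introduction}

A stationary Gaussian field is equally variable everywhere, and many spatial data sets are not. One remedy is to let the parameters of the Gaussian model depend on location (Lindgren et al., 2011; Kleiber and Nychka, 2012). This requires a model for the parameter fields, and it is not always clear what such a model captures (Fuglstad et al., 2015). Another remedy is to keep the parameters constant and drive the stochastic partial differential equation (SPDE) of a Mat\'ern field by non-Gaussian noise (Bolin, 2014; Wallin and Bolin, 2015; Bolin et al., 2026). Both features can appear in the same data, as Kuusela and Stein (2018) found for ocean temperatures, so the analyst has to choose.

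Bolin and Wallin (2020) constructed multivariate models of the second kind with four types of noise. Types G$_1$ and G$_2$ have one random variance for the whole domain. Types G$_3$ and G$_4$ have a random variance process. They proved that type G$_1$ predictive distributions are asymptotically Gaussian, and found in two applications that type G$_4$ models predicted better than stationary Gaussian ones. Given its variance process, a type G$_3$ or G$_4$ field is a non-stationary Gaussian field. It is therefore natural to ask whether such a model can do whatever a non-stationary Gaussian model can do.

There are two obstacles. The variance process is purely atomic, so it never equals the variance function of an ordinary non-stationary model. Moreover, the variance function is an infinite-dimensional parameter, so comparisons that pay for each parameter give nothing. For example, the variational bounds for Gaussian scale mixtures (Palmer et al., 2006; Seeger and Nickisch, 2011) replace each factor of the prior by a Gaussian minorant. Their penalty has one term for each node of the mesh, and for a constant variance it diverges when the mesh is refined.

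We show that the answer is nevertheless yes for non-stationarity in the covariance of the driving noise, and we determine the price. Suppose that the type G noise is symmetric and that the measurement noise is Gaussian. Let $p_G$ be the type G density of the data, and let $p_V$ be the density when the same operator is driven by Gaussian noise with variance field $V$, which is taken diagonal in the type G$_4$ case. Theorem~\ref{thm:main} states that
$$
p_G(y)\ge e^{-\Pen(V)}p_V(y)\qquad\mbox{for all $y$ and all $V$.}
$$
The penalty is explicit, and it does not count the parameters of $V$. It depends mainly on the effective degrees of freedom, $\df(V)$, of the kriging predictor based on $V$. Under polynomial bounds, and for suitable noise parameters, it is at most a constant times $1+\df(V)\log n$, and a converse of the same form holds. The type G likelihood is in this sense a penalised profile likelihood over the whole non-stationary family. We also show that the leading constant is optimal for univariate finite element (FE) models with a well-conditioned design, and that types G$_1$ and G$_2$ satisfy no such inequality.

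Several earlier results are related. Seeger et al.\ (2008) bound the log-loss of one Gaussian process against fixed regression functions. Dalalyan and Tsybakov (2008) and Gerchinovitz (2013) prove oracle inequalities for heavy-tailed priors against sparse coefficient vectors. Our competitors need not be sparse. Paying $\log n$ for each degree of freedom of an oracle goes back to Donoho and Johnstone (1994) and Foster and George (1994). Agapiou and Wang (2024) show that Gaussian priors are suboptimal over spatially inhomogeneous function classes, and Bevilacqua and Araya (2026) study when kriging is asymptotically optimal for non-Gaussian fields observed without noise. These last two comparisons are asymptotic, whereas our main inequality is pointwise in the data.

The proof uses two existing tools. One is sampling according to ridge leverage scores (Alaoui and Mahoney, 2015; Bach, 2017). The other is the fact that determinants commute with expectations for Poisson sums of rank-one matrices (Derezi\'nski et al., 2020; see also Mutn\'y et al., 2020). The new step is to use the resulting point process as a variational distribution for the jumps of the variance process.

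The models are defined in Section~\ref{sec:models}, and the likelihood bounds are given in Section~\ref{sec:bounds}. Section~\ref{sec:optimal} treats optimality and the two simpler constructions. Consequences for model comparison and prediction follow in Section~\ref{sec:prediction}, and limitations are discussed in Section~\ref{sec:discussion}. Appendix~\ref{app:dpp} contains the determinantal identity and Appendix~\ref{app:proofs} the proofs.

\section{Type G fields and non-stationary Gaussian fields}\label{sec:models}

\subsection{The observation model}

Let $\D$ be a bounded open set in $\R^d$ or the unit torus, with Lebesgue measure scaled so that $|\D|=1$. A $p$-variate Mat\'ern-SPDE field solves a system with operator matrix $D\diag(\mathcal{L}_1,\ldots,\mathcal{L}_p)$ and driving noise $\mathcal{M}$. Here $D$ is invertible and $\mathcal{L}_k$ is a multiple of $(\kappa_k^2-\Delta)^{\alpha_k/2}$, with $\alpha_k>d/2$. We have $n$ scalar observations, each equal to one component of the field at some location plus a Gaussian error. After subtracting the mean and standardising the errors, the data are
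\begin{equation}\label{eq:model}
y=x+\varepsilon,\qquad x=\int_{\D}\Phi(u)\,\mathcal{M}(\mathrm{d}u),\qquad \varepsilon\sim\pN(0,I_n),
\end{equation}
where the rows of $\Phi(u)\in\R^{n\times p}$ are given by the Green's functions. We write $\|\cdot\|$ for the Euclidean and Frobenius norms and $e_k$ for the unit vectors in $\R^p$. Unless more is stated, the only assumption on $\Phi$ is that
$$
S=\int_{\D}\|\Phi(u)\|^2\md u<\infty .
$$
Thus the locations are arbitrary, and different variables may be measured at different places. The FE models of Bolin and Wallin (2020) are the special case in which $\Phi$ is constant on each cell of a partition $\D_1,\ldots,\D_m$.

\subsection{The type G models}

Let $v,v_1,\ldots,v_p$ be independent copies of the random measure $\sum_jt_j\delta_{u_j}$, where the jumps $(u_j,t_j)$ form a Poisson process with intensity $\rho(t)\md u\md t$ and $\int t\rho(t)\md t<\infty$. Given these measures, $\mathcal{M}$ is centred Gaussian white noise. Its covariance measure is $v(\mathrm{d}u)I_p$ for type G$_3$ and $\diag(v_1(\mathrm{d}u),\ldots,v_p(\mathrm{d}u))$ for type G$_4$. These are the symmetric cases of the two constructions. For $p=1$ they coincide, and we then count the model as type G$_4$. The density of $y$ is denoted by $p_G$.

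\begin{assumption}\label{ass:levy}
There are $a,c>0$ such that $\rho(t)\ge c\,t^{-1}e^{-at}$ for all $t>0$.
\end{assumption}

\begin{example}\label{ex:noise}
Laplace noise and normal inverse Gaussian (NIG) noise with shape $\eta$ and variance $\sigma^2$ have, respectively,
$$
\rho(t)=\eta\,t^{-1}e^{-\eta t/\sigma^2},\qquad
\rho(t)=\sigma\sqrt{\eta/(2\pi)}\;t^{-3/2}e^{-\eta t/(2\sigma^2)}.
$$
Both satisfy Assumption~\ref{ass:levy} with $a=\eta/\sigma^2$. One can take $c=\eta$ in the first case. Since $z^{-1/2}\ge e^{-z/2}$, one can take $c=\eta/\sqrt{2\pi}$ in the second.
\end{example}

\subsection{The Gaussian models}

\begin{defn}
A variance field is a measurable map $V$ from $\D$ to the positive semi-definite $p\times p$ matrices for which
$$
|V|=\int\tr V(u)\md u\qquad\mbox{and}\qquad W(V)=\int\tr V(u)\,\|\Phi(u)\|^2\md u
$$
are finite. Every variance field is admissible for type G$_3$. The diagonal ones are admissible for type G$_4$.
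\end{defn}

If $\mathcal{M}$ is Gaussian white noise with covariance measure $V(u)\md u$, then $y\sim\pN(0,I+\Sigma_V)$ with $\Sigma_V=\int\Phi V\Phi^{\top}\mathrm{d}u$. We denote this density by $p_V$. In particular, $\Sigma_I$ corresponds to the Gaussian model with constant unit variance.

For a positive semi-definite matrix $X$, let $\df(X)=\tr\{X(I+X)^{-1}\}$. Then $\df(V)=\df(\Sigma_V)$ is the trace of the kriging smoother, that is, its effective degrees of freedom. It is also the total mean squared error of kriging for $x$ when the Gaussian model is true. The degrees of freedom are distributed over the domain with density
$$
\lambda_V(u)=\tr\{V(u)\Phi(u)^{\top}(I+\Sigma_V)^{-1}\Phi(u)\},\qquad \int\lambda_V(u)\md u=\df(V).
$$

\section{The type G likelihood as a penalised Gaussian likelihood}\label{sec:bounds}

\subsection{A lower bound for every data set}

Let $B=\log p_0(0)-\log p_G(0)$, where $p_0$ is the $\pN(0,I)$ density. This is what the type G model loses when all observations are zero. For $0<\delta\le1$, define
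\begin{equation}\label{eq:pen}
\Pen_\delta(V)=(1+\delta)\int\lambda_V\log\frac{p\lambda_V}{c}\md u+\frac{3\df(V)+4a|V|}{\delta}+B+c+T_\delta(V).
\end{equation}
Here $T_\delta(V)=0$ for type G$_4$, and $T_\delta(V)=p\df(V)\log[1+2W(V)/\{\delta\df(V)\}]$ for type G$_3$. Terms with a zero factor in front of a logarithm are zero.

\begin{Theorem}\label{thm:main}
Let Assumption~\ref{ass:levy} hold. For every admissible variance field $V$, every $0<\delta\le 1$ and every $y\in\R^n$,
$$
\log p_G(y)\ge\log p_V(y)-\Pen_\delta(V).
$$
\end{Theorem}

Nothing is assumed about how the data were generated, and $V$ may depend on $y$. A log-likelihood is the sum of the log-scores of the one-step predictive distributions. The theorem therefore compares sequential type G prediction with kriging by an oracle that selects the variance field in hindsight.

\begin{rem}\label{rem:compare}
Other Gaussian models are covered when their covariance is comparable to some $\Sigma_V$. If $\Sigma'\preceq\Sigma_V\preceq\Lambda\Sigma'$, then $\df(V)\le\Lambda\df(\Sigma')$. By \eqref{eq:concave} below, the $\pN(0,I+\Sigma')$ log-density exceeds $\log p_V$ by at most $(\Lambda-1)\df(\Sigma')/2$. For example, suppose that the correlation matrices of a variance field $V'$ have eigenvalues of at least $1/\Lambda_0$. Then $V=p\diag(V')$ and $\Lambda=p\Lambda_0$ will do. So type G$_4$ also competes with spatially varying cross-correlations that stay away from degeneracy.
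\end{rem}

\subsection{The size of the penalty}

The following quantity measures how many jumps of the variance process are visible in the data:
$$
b=\sum_{k=1}^p\iint\min\{1,t\|\Phi(u)e_k\|^2\}\rho(t)\md t\md u .
$$

\begin{assumption}\label{ass:poly}
We have $n\ge2$, and there are $A\ge1$ and $q>2$ such that $(\int\|\Phi\|^q\md u)^{1/q}\le n^A$.
\end{assumption}

Under this assumption, $\mathcal{V}$ denotes the set of admissible $V$ with $\tr V(u)\le n^A$ for all $u$.

\begin{prop}\label{prop:size}
\begin{enumerate}
\item[(a)] We have $B\le b$. For Laplace noise $b\le2\eta p\log(1+S/a)$, and for NIG noise $b\le2\sigma(\eta pS)^{1/2}$. Furthermore, for every $t_0>0$,
\begin{equation}\label{eq:Bfine}
B\le p\int_{t_0}^\infty\rho(t)\md t+\frac12\log\det\Big(I+\Sigma_I\int_0^{t_0}t\rho(t)\md t\Big).
\end{equation}
\item[(b)] In an FE model whose cells have measure at least $h$, and for $V$ constant on the cells, $\lambda_V\le p/h$. The integral in \eqref{eq:pen} is then at most $\df(V)\log\{p^2/(ch)\}$.
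\item[(c)] Under Assumption~\ref{ass:poly}, there is $C=C(A,q,p)$ such that, for all $V\in\mathcal{V}$,
$$
\int\lambda_V\log\lambda_V\md u+T_1(V)\le C\{\df(V)\log n+1\}.
$$
\end{enumerate}
\end{prop}

\begin{example}\label{ex:torus}
Consider a fixed Mat\'ern-SPDE model on the torus, with fixed measurement variances and arbitrary locations. Let $\alpha=\min_k\alpha_k$. The Fourier coefficients of the Green's functions are $O\{(1+\|l\|)^{-\alpha}\}$ and $\alpha>d/2$. The Hausdorff--Young inequality therefore gives $(\int\|\Phi\|^q)^{1/q}=O(n^{1/2})$ for some $q>2$. For any fixed values of $\eta$ and $\sigma$, it follows that
$$
\log p_G(y)\ge\log p_V(y)-C\{\df(V)\log n+|V|+1\}-B\qquad\mbox{for all $y$ and all $V\in\mathcal{V}$,}
$$
with $B=O(\log n)$ for Laplace noise and $B=O(n^{1/2})$ for NIG noise. Frequency $l$ contributes to $\Sigma_I$ a matrix of rank at most $p$ and trace $O\{n(1+\|l\|)^{-2\alpha}\}$. Hence $\df(V)=O(n^{d/(2\alpha)})$ for bounded $V$, and the loss per observation tends to zero. If the variance is concentrated on a small part of the domain, $\df(V)$ can be much smaller; see Proposition~\ref{prop:G1}.
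\end{example}

\subsection{An upper bound}

The type G likelihood is an average of Gaussian likelihoods, so it cannot exceed their supremum. The next result shows that it also pays for degrees of freedom.

\begin{Theorem}\label{thm:upper}
For every $\theta>0$ and every $y\in\R^n$,
$$
\log p_G(y)\le\sup_V\{\log p_V(y)-\theta\df(V)\}+\frac{e^{p\theta}-1}{p}\,b,
$$
where the supremum is over the admissible variance fields.
\end{Theorem}

The terms $a|V|$, $B$ and $b$ can all be controlled through the two noise parameters. The two theorems then take the same form.

\begin{cor}\label{cor:bic}
Let Assumption~\ref{ass:poly} hold. Use Laplace or NIG noise with
\begin{equation}\label{eq:param}
\eta=n^{-L},\qquad\sigma^2=n^{A-L},\qquad L=8A+3p+4.
\end{equation}
There is $C=C(A,q,p)$ such that $\Pen_1(V)\le C\{\df(V)\log n+1\}$ for all $V\in\mathcal{V}$ and, for all $y$,
$$
\sup_{V\in\mathcal{V}}\{\log p_V(y)-C\df(V)\log n\}-C\le\log p_G(y)\le\sup_{V}\{\log p_V(y)-\df(V)\log n\}+C.
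$$
\end{cor}

The values \eqref{eq:param} depend on neither $y$ nor $V$. The lower bound holds a fortiori when the likelihood is maximised over $\eta$ and $\sigma$, and over skewness parameters if these are included. Thus a model with two noise parameters comes within $O\{\df(V)\log n+1\}$ of every member of the infinite-dimensional family $\mathcal{V}$.

\section{Optimality and the simpler constructions}\label{sec:optimal}

\subsection{The smallest possible penalty}

Consider a univariate FE model with $m$ cells of equal measure, and let $\Psi$ be the $n\times m$ matrix whose $j$th column is the value of $\Phi$ on $\D_j$. Fix $A\ge1$. For an integer $r\ge1$, let $\mathcal{V}_r$ be the set of variance fields that are constant on the cells and have $\df(V)\le r$ and $|V|\le m^{2A+7}$. The regret of a probability density $p_*$ on $\R^n$ against this family is
$$
R_r(p_*)=\sup_{V\in\mathcal{V}_r}\sup_{y\in\R^n}\log\frac{p_V(y)}{p_*(y)}.
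$$

\begin{Theorem}\label{thm:sharp}
Let $m\to\infty$ with $r\le m^{1-\zeta}$ for a fixed $\zeta>0$.
\begin{enumerate}
\item[(a)] If the largest singular value of $\Psi$ is at most $m^A$, then Laplace noise with $\eta=r/\log m$ and $\eta/\sigma^2=m^{-2A-7}$ gives
$$
R_r(p_G)\le\{1+o(1)\}\,r\log(m/r).
$$
\item[(b)] If $\Psi$ has rank $m$ and its smallest singular value is at least $m^{-A}$, then every probability density $p_*$ has
$$
R_r(p_*)\ge r\log(m/r)-\log2.
$$
\end{enumerate}
\end{Theorem}

When both conditions hold, the minimax regret in the sense of Shtarkov (1987) is asymptotic to $r\log(m/r)$, and a type G model attains it. No model for the variance field can then improve on this worst-case guarantee to first order.

\begin{rem}
Part (a) holds for any matrix $\Psi$ with the stated norm. It is therefore also a result on linear regression. It says that the normal-gamma prior of Griffin and Brown (2010) competes with all generalised ridge priors in $\mathcal{V}_r$, without incoherence or restricted eigenvalue conditions on the design.
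\end{rem}

\subsection{The type G$_1$ and type G$_2$ models}

We now show that a spatially varying random variance is essential. Let $p=1$ and divide the torus into $n=N^d$ equal cubes, with one observation in each. Take $\Psi=n(\kappa^2-\Delta_N)^{-\alpha/2}$, where $\Delta_N$ is the nearest-neighbour Laplacian with spacing $1/N$, and where $\kappa>0$ and $\alpha>d/2$ are fixed. Let $V$ equal $n$ on one cube and zero elsewhere, so that $|V|=1$ and $\df(V)\le1$.

\begin{prop}\label{prop:G1}
In this lattice model, the following hold for all large $n$.
\begin{enumerate}
\item[(a)] For fixed $\eta$ and $\sigma$, $\sup_y\log\{p_V(y)/p_G(y)\}$ is $O(\log n)$ for Laplace noise and $O(n^{d/(2\alpha+d)})$ for NIG noise.
\item[(b)] There is $c_0=c_0(\kappa,\alpha,d)>0$ such that every mixture $p_*$ of stationary Gaussian densities on the lattice has $\KL(p_V\|p_*)\ge c_0n^{d/(2\alpha)}$.
\end{enumerate}
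\end{prop}

Part (b) covers the type G$_1$ and G$_2$ models, with any mixing distribution and any skewness. It also covers stationary Gaussian models with arbitrary priors on the smoothness, range, variance and nugget. For $d=\alpha=2$, all of these lose at least order $n^{1/2}$. The NIG model loses at most order $n^{1/3}$ and the Laplace model at most order $\log n$.

\section{Model comparison and spatial prediction}\label{sec:prediction}

Theorem~\ref{thm:main} is an inequality between measures. It is therefore preserved both by averaging over $V$ and by further processing of the data.

\begin{cor}\label{cor:bayes}
Let Assumption~\ref{ass:levy} hold, and let $\pi$ be a prior on the admissible variance fields. Let $z$ be obtained from $y$ through any Markov kernel. Denote its densities under the hierarchical Gaussian model and the type G model by $p_\pi(z)$ and $p_G(z)$. Then, for $p_\pi$-almost every $z$,
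$$
\log\frac{p_\pi(z)}{p_G(z)}\le\int\Pen_\delta(V)\,\pi(\mathrm{d}V\mid z).
$$
\end{cor}

The left-hand side is the log Bayes factor in favour of the non-stationary model. The result includes probit, censored and Poisson log-normal observations, provided that the latent predictor contains the independent Gaussian term in \eqref{eq:model}.

We finally turn to squared error at the observation locations. Let $\Pi_y$ be the posterior distribution under the type G model \eqref{eq:model}, and let $\hat x$ be the posterior mean of $x$. Suppose that in fact $y\sim\pN(f,s^2I)$ for an arbitrary vector $f\in\R^n$.

\begin{prop}\label{prop:mse}
\begin{enumerate}
\item[(a)] If Assumption~\ref{ass:levy} holds and $s^2\le1/2$, then, for every admissible $V$ and $0<\delta\le1$,
$$
\E\|\hat x-f\|^2\le f^{\top}(I+\Sigma_V)^{-1}f+\log\det(I+\Sigma_V)+2\Pen_\delta(V).
$$
\item[(b)] Let $s^2=1$, $n\ge2$ and $A\ge1$. Consider an FE model with $m\le n^A$ and $\|\Phi\|\le n^A$, driven by Laplace or NIG noise with the parameters \eqref{eq:param}. There is $C=C(A,p)$ such that
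$$
\E\int\|x-f\|^2\md\Pi_y\le\inf_{V\in\mathcal{V}}\big\{2f^{\top}(I+\Sigma_V)^{-1}f+C\df(V)\log n\big\}+C .
$$
\end{enumerate}
\end{prop}

Part (a) allows all parameter values, but the nugget variance in the model must be at least twice the true one. Part (b) uses the true nugget. If $f$ is drawn from the Gaussian model with variance field $V\in\mathcal{V}$, then $f^{\top}(I+\Sigma_V)^{-1}f$ has mean $\df(V)$. By (b), the type G predictor then has total mean squared error $O\{\df(V)\log n+1\}$, while kriging with the true $V$ has error $\df(V)$.

\section{Discussion}\label{sec:discussion}

The type G$_3$ and G$_4$ constructions were introduced to describe departures from Gaussianity within one realisation. The results above show that they also act as nonparametric models for non-stationarity in the noise variance. This has two practical implications. A Gaussian model with a spatially varying variance cannot beat the type G model in total log-score by more than \eqref{eq:pen}, however well the variance is modelled. Conversely, a good type G fit to a single realisation need not be evidence against Gaussianity, since a non-stationary Gaussian field can produce it too.

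The results have limitations. The two models share their operator, so variation in range, anisotropy or smoothness is covered only through Remark~\ref{rem:compare}. The penalty is small relative to $n$ when the degrees of freedom are, which is the case for dense noisy observations but not under increasing domain asymptotics. For fixed parameter values we have treated only symmetric noise. The values \eqref{eq:param} were chosen for convenience in the proofs and are not a recommendation. Finally, the bounds concern the exact likelihood and the exact posterior, and say nothing about the cost of computing them.

\appendix

\section{A determinantal representation of kriging}\label{app:dpp}

The determinant identity in the following lemma is due to Derezi\'nski et al.\ (2020, Section~4). We include a short proof. The Mecke formulas and the other standard facts on Poisson processes used below can be found in Last and Penrose (2017).

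\begin{lemma}\label{lem:dpp}
Let $\xi$ be a Poisson process with finite intensity measure $\omega$, and let $g$ be an $\R^n$-valued function with $\int\|g\|^2\md\omega<\infty$. Put $Z=\sum_{z\in\xi}g(z)g(z)^{\top}$ and $\Sigma=\int gg^{\top}\mathrm{d}\omega$. Then $\E\det(X+Z)=\det(X+\Sigma)$ for every $n\times n$ matrix $X$. Let $\tE$ denote expectation under the probability measure with density $\det(I+Z)/\det(I+\Sigma)$ relative to the law of $\xi$. For every $y\in\R^n$ and measurable $h\ge0$,
\begin{align}
\tE\,y^{\top}(I+Z)^{-1}y&=y^{\top}(I+\Sigma)^{-1}y,\label{eq:inverse}\\
\tE\sum_{z\in\xi}h(z)&=\int h\,\{1+g^{\top}(I+\Sigma)^{-1}g\}\md\omega.\label{eq:intensity}
\end{align}
\end{lemma}

\begin{proof}
Let $H_i$ be the $i$th derivative of the determinant at $X$, which is a symmetric $i$-linear form. Then $\det(X+Z)=\sum_{i=0}^nH_i(Z,\ldots,Z)/i!$. The determinant is affine along every rank-one direction, so $H_i$ vanishes when two of its arguments equal the same rank-one matrix. Thus only tuples of distinct points of $\xi$ contribute to $H_i(Z,\ldots,Z)$. By the multivariate Mecke formula, its expectation is $H_i(\Sigma,\ldots,\Sigma)$. This proves the first claim.

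Taking $X=I+yy^{\top}$ and using $\det(Y+yy^{\top})=(1+y^{\top}Y^{-1}y)\det Y$ gives \eqref{eq:inverse}. By the Mecke formula and the first claim,
$$
\E\Big\{\det(I+Z)\sum_{z\in\xi}h(z)\Big\}=\int h\,\E\det(I+gg^{\top}+Z)\md\omega=\int h\det(I+gg^{\top}+\Sigma)\md\omega,
$$
which gives \eqref{eq:intensity}.
\end{proof}

By \eqref{eq:inverse}, the kriging predictor $y-(I+\Sigma)^{-1}y$ is an exact average of kriging predictors whose variance measures have finitely many atoms. The type G variance process can produce such atoms, at a cost that we now compute.

\section{Proofs}\label{app:proofs}

Let $\varphi(y;X)$ be the $\pN(0,I+X)$ density. For positive semi-definite $X$ and $Y$, we use the standard inequalities
\begin{gather}
\det(I+X+Y)\le\det(I+X)\det(I+Y),\qquad\df(X+Y)\le\df(X)+\df(Y),\label{eq:subadd}\\
\log\det(I+X)-\log\det(I+Y)\le\tr\{(I+Y)^{-1}(X-Y)\}.\label{eq:concave}
\end{gather}
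We also use that $\df(X)$ is increasing in $X$ and at most $\min(\rank X,\tr X)$.

It is convenient to give each jump a label $k\in\{1,\ldots,p\}$. For type G$_4$, the jumps of $v_k$ get label $k$. For type G$_3$, the jumps of $v$ get independent uniform labels. In both cases the triples $(u,k,t)$ form a Poisson process $\xi$ with intensity at least $\rho(t)/p$ for each label. Put $E_k=e_ke_k^{\top}$ for type G$_4$ and $E_k=I_p$ for type G$_3$. Given $\xi$, the covariance of $x$ is
$$
\Gamma(\xi)=\sum_{(u,k,t)\in\xi}t\,\Phi(u)E_k\Phi(u)^{\top}.
$$
Hence $p_G(y)=\E\varphi(y;\Gamma(\xi))$ and $e^{-B}=\E\det\{I+\Gamma(\xi)\}^{-1/2}$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\Sigma=\Sigma_V$, $\lambda=\lambda_V$ and $\df=\df(V)$. We may assume that $\int\lambda\log\lambda\md u<\infty$, since otherwise there is nothing to prove.

\emph{Step 1: choice of jump sizes.} Let $w_k(u)$ be the $k$th column of $V(u)^{1/2}$, so that $V=\sum_kw_kw_k^{\top}$ and $\|w_k\|^2=V_{kk}$. Where $\Phi w_k\ne0$, define
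$$
\psi_k=\frac{\Phi w_k}{\|w_k\|},\qquad\ell_k=\psi_k^{\top}(I+\Sigma)^{-1}\psi_k,\qquad\lambda_k=V_{kk}\ell_k,\qquad\tau_k=\frac1{\delta\ell_k}.
$$
Pairs $(u,k)$ with $\Phi(u)w_k(u)=0$ are omitted from all sums and integrals below. Then
\begin{equation}\label{eq:identities}
\sum_k\lambda_k=\lambda,\qquad\delta\lambda_k\tau_k=V_{kk},\qquad\sum_k\int V_{kk}\psi_k\psi_k^{\top}\mathrm{d}u=\Sigma.
\end{equation}
Moreover, $\psi_k\psi_k^{\top}\preceq\Phi E_k\Phi^{\top}$. Equality holds for type G$_4$, where $V$ is diagonal. On the set of $(u,k,t)$ with $\tau_k(u)\le t\le e\tau_k(u)$, define two measures by
$$
\omega_0(\mathrm{d}u,k,\mathrm{d}t)=\frac cp\,e^{-at}\,\frac{\mathrm{d}t}{t}\md u,\qquad\omega(\mathrm{d}u,k,\mathrm{d}t)=\delta\lambda_k(u)\,\frac{\mathrm{d}t}{t}\md u.
$$
They are equivalent, and their total masses satisfy $|\omega_0|\le c$ and $|\omega|=\delta\df$.

\emph{Step 2: removing the other jumps.} By Assumption~\ref{ass:levy}, the intensity of $\xi$ is at least $\omega_0$. So $\xi$ has the law of $\xi_0+\xi_1$, for independent Poisson processes where $\xi_0$ has intensity $\omega_0$. By \eqref{eq:subadd} and monotonicity of the matrix inverse,
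$$
\varphi(y;X+Y)\ge\det(I+Y)^{-1/2}\varphi(y;X).
$$
Since $\Gamma(\xi_1)\preceq\Gamma(\xi)$, this gives
\begin{equation}\label{eq:step2}
p_G(y)\ge e^{-B}\,\E\varphi(y;\Gamma(\xi_0)).
\end{equation}
If $\df=0$, then $\Sigma=0$ and $\xi_0$ is empty, and the theorem follows. Assume from now on that $\df>0$.

\emph{Step 3: change of measure.} Let $\xi'$ be a Poisson process with intensity $\omega$. Apply Lemma~\ref{lem:dpp} to $\xi'$ with $g(u,k,t)=\tau_k(u)^{1/2}\psi_k(u)$. By \eqref{eq:identities}, $\int gg^{\top}\mathrm{d}\omega=\Sigma$. Also $g^{\top}(I+\Sigma)^{-1}g=1/\delta$ at every point. So by \eqref{eq:intensity}, the tilted process has intensity $(1+1/\delta)\omega$. Under this intensity, the mean of $t$ given $(u,k)$ is $(e-1)\tau_k(u)$.

The likelihood ratio formula for finite Poisson processes gives
$$
\E\varphi(y;\Gamma(\xi_0))=\tE\Big[\varphi(y;\Gamma(\xi'))\,e^{|\omega|-|\omega_0|}\,\frac{\det(I+\Sigma)}{\det(I+Z)}\prod_{(u,k,t)\in\xi'}\frac{c\,e^{-at}}{p\delta\lambda_k(u)}\Big].
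$$
By Jensen's inequality,
\begin{equation}\label{eq:step3}
\log\E\varphi(y;\Gamma(\xi_0))\ge\tE\log\varphi(y;\Gamma(\xi'))-c-J_1-J_2,
\end{equation}
where
$$
J_1=\tE\sum_{(u,k,t)\in\xi'}\Big\{\log\frac{p\delta\lambda_k(u)}{c}+at\Big\},\qquad J_2=\tE\log\frac{\det(I+Z)}{\det(I+\Sigma)}.
$$
The sum in $J_1$ is integrable, because $\lambda_k\le\lambda$ and $z\log z\ge-1/e$. Using the intensity, \eqref{eq:identities} and $\delta\lambda_k\le\lambda$, we get
$$
J_1\le(1+\delta)\int\lambda\log\frac{p\lambda}{c}\md u+a(e-1)\Big(1+\frac1\delta\Big)|V|.
$$
The last term is at most $4a|V|/\delta$. Since $\tE Z=(1+1/\delta)\Sigma$, inequality \eqref{eq:concave} gives $J_2\le\df/\delta$.

\emph{Step 4: the Gaussian term.} All points of $\xi'$ have $t\ge\tau_k(u)$, so $\Gamma(\xi')\succeq Z$. By \eqref{eq:inverse},
$$
\tE\,y^{\top}\{I+\Gamma(\xi')\}^{-1}y\le y^{\top}(I+\Sigma)^{-1}y.
$$
It follows that
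\begin{equation}\label{eq:step4}
\tE\log\varphi(y;\Gamma(\xi'))\ge\log p_V(y)-\frac{J_3}{2},\qquad J_3=\tE\log\frac{\det\{I+\Gamma(\xi')\}}{\det(I+\Sigma)}.
\end{equation}
For type G$_4$, we have $\tE\Gamma(\xi')=(e-1)(1+1/\delta)\Sigma$. Then \eqref{eq:concave} gives $J_3/2\le2\df/\delta$.

For type G$_3$, use $\Gamma(\xi')\preceq Z+\Gamma(\xi')$, \eqref{eq:subadd} and $\det(I+t\Phi\Phi^{\top})\le(1+t\|\Phi\|^2)^p$ to obtain
$$
J_3\le J_2+p\,\tE\sum_{(u,k,t)\in\xi'}\log\{1+t\|\Phi(u)\|^2\}.
$$
The tilted intensity has total mass $(1+\delta)\df$, and the integral of $t\|\Phi\|^2$ with respect to it is at most $(e-1)(1+1/\delta)W(V)$. By Jensen's inequality, the expected sum is at most
$$
(1+\delta)\df\,\log\Big\{1+\frac{(e-1)W(V)}{\delta\df}\Big\}.
$$
Hence $J_3/2\le\df/(2\delta)+T_\delta(V)$. In both cases $J_2+J_3/2\le3\df/\delta+T_\delta(V)$. Combining \eqref{eq:step2}--\eqref{eq:step4} proves the theorem.
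\end{proof}

For the next two proofs, let $\mathcal{K}$ be the set of components affected by a jump $z=(u,k,t)$. Thus $\mathcal{K}=\{k\}$ for type G$_4$ and $\mathcal{K}=\{1,\ldots,p\}$ for type G$_3$. Put
$$
\chi(z)=\sum_{i\in\mathcal{K}}\min\{1,t\|\Phi(u)e_i\|^2\}.
$$
Then $0\le\chi\le p$, and the integral of $\chi$ with respect to the intensity of $\xi$ equals $b$.

\begin{proof}[Proof of Proposition~\ref{prop:size}]
(a) By \eqref{eq:subadd}, $\det\{I+\Gamma(\xi)\}^{-1/2}\ge\prod_{z\in\xi}F(z)$, where $F(z)=\prod_{i\in\mathcal{K}}(1+t\|\Phi(u)e_i\|^2)^{-1/2}$. Since $1-F\le\chi$, the formula for the Laplace functional of $\xi$ gives $B\le b$.

For $w\ge0$, the inequality $\min(1,z)\le2(1-e^{-z})$ and direct integration give
$$
\int_0^\infty\min(1,tw)\,t^{-1}e^{-at}\md t\le2\log(1+w/a),\qquad\int_0^\infty\min(1,tw)\,t^{-3/2}\md t=4\sqrt w.
$$
The two bounds on $b$ follow from Jensen's inequality.

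The event that no jump exceeds $t_0$ has probability at least $\exp(-p\int_{t_0}^\infty\rho)$. On this event, the conditional mean of $\Gamma(\xi)$ is $\Sigma_I\int_0^{t_0}t\rho(t)\md t$. Since $\det(I+X)^{-1/2}$ is convex in $X$, we obtain \eqref{eq:Bfine}.

(b) Let $X_j$ be the contribution of cell $j$ to $\Sigma_V$. It has rank at most $p$, and $X_j\preceq\Sigma_V$. On that cell, $|\D_j|\lambda_V=\tr\{X_j(I+\Sigma_V)^{-1}\}\le\df(X_j)\le p$.

(c) Let $\epsilon=q/2-1$ and $\df=\df(V)>0$. Jensen's inequality for the density $\lambda_V/\df$ gives
$$
\int\lambda_V\log\lambda_V\md u\le\frac{\df}{\epsilon}\log\frac{\int\lambda_V^{1+\epsilon}\md u}{\df}.
$$
Since $\lambda_V\le n^A\|\Phi\|^2$, the integral on the right is at most $n^{3Aq/2}$. Also $-\df\log\df\le1/e$. Finally, $W(V)\le n^{3A}$ and $\df\log(1+1/\df)\le1$, so $T_1(V)\le p\df\log(1+2n^{3A})+p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
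Almost surely, every jump location is a Lebesgue point of all the functions $\Phi E_k\Phi^{\top}$. Each term of $\Gamma(\xi)$ is then a limit of matrices $\Sigma_V$, where $V$ is a multiple of $E_k$ on a small ball and zero elsewhere. So $\Gamma(\xi)$ belongs to the closure of the cone $\{\Sigma_V:V\mbox{ admissible}\}$.

Let $M$ be the supremum in the theorem. By continuity and \eqref{eq:subadd},
$$
\log\varphi(y;\Gamma(\xi))\le M+\theta\df(\Gamma(\xi))\le M+\theta\sum_{z\in\xi}\chi(z).
$$
By convexity, $e^{\theta\chi}-1\le\chi\,(e^{p\theta}-1)/p$. The Laplace functional therefore gives $\E\exp\{\theta\sum_z\chi(z)\}\le\exp\{(e^{p\theta}-1)b/p\}$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bic}]
The values \eqref{eq:param} give $a=n^{-A}$ and $n^{-L}/\sqrt{2\pi}\le c\le1$. Thus $a|V|\le1$ on $\mathcal{V}$. Since $S\le n^{2A}$, Proposition~\ref{prop:size}(a) gives $n^pb\le C$ for both kinds of noise. The bound on $\Pen_1$ now follows from Proposition~\ref{prop:size}(c). Apply Theorem~\ref{thm:main} with $\delta=1$ and Theorem~\ref{thm:upper} with $\theta=\log n$.
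\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
(a) We have $c=r/\log m$ and $S\le m^{2A}$, and $a|V|\le1$ on $\mathcal{V}_r$. Proposition~\ref{prop:size}(a) gives $B+c=O(r)$. By Theorem~\ref{thm:main} and Proposition~\ref{prop:size}(b),
$$
R_r(p_G)\le(1+\delta)\,r\log\frac{m\log m}{r}+\frac{3r+4}{\delta}+O(r).
$$
Take $\delta=(\log m)^{-1/2}$ and use $\log(m/r)\ge\zeta\log m$.

(b) For a set $J$ of $r$ cells, let $V_J$ have mass $m^{2A+6}$ on each cell of $J$ and vanish elsewhere. Then $\Sigma_{V_J}$ has rank $r$, so $V_J\in\mathcal{V}_r$. Let $z=(\Psi^{\top}\Psi)^{-1}\Psi^{\top}y$. Under $p_{V_J}$, the variable $z_j$ is centred Gaussian. Its variance is at most $m^{2A}$ for $j\notin J$ and at least $m^{2A+6}$ for $j\in J$.

Let $\Omega_J$ be the event that $\{j:|z_j|>m^{A+1}\}=J$. Each index is misclassified with probability at most $m^{-2}$. For $j\notin J$ this follows from Chebyshev's inequality, and for $j\in J$ from the bound on the Gaussian density. Hence $\Omega_J$ has probability at least $1/2$ under $p_{V_J}$ when $m\ge2$. The events $\Omega_J$ are disjoint, so one of them has probability at most $\binom mr^{-1}$ under $p_*$. For this $J$,
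$$
\sup_y\frac{p_{V_J}(y)}{p_*(y)}\ge\frac12\binom mr\ge\frac12\Big(\frac mr\Big)^r.\qedhere
$$
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:G1}]
The eigenvalues of $-\Delta_N$ are $\gamma_l=4N^2\sum_i\sin^2(\pi l_i/N)$ for integer vectors $l\in(-N/2,N/2]^d$. They satisfy $16\|l\|^2\le\gamma_l\le4\pi^2\|l\|^2$. The matrix $\Sigma_I=\Psi\Psi^{\top}/n$ has eigenvalues $\beta_l=n(\kappa^2+\gamma_l)^{-\alpha}$, so $S=O(n)$. We have $\Sigma_V=\psi\psi^{\top}$ for a column $\psi$ of $\Psi$. The unitary Fourier coefficients of $\psi$ have squared moduli $\beta_l$, and $\|\psi\|^2=S$.

(a) Proposition~\ref{prop:size}(b) gives $\Pen_1(V)\le C\log n+B$. For Laplace noise, $B=O(\log n)$. For NIG noise, \eqref{eq:Bfine} gives
$$
B\le Ct_0^{-1/2}+\sum_l\log\{1+Cnt_0^{1/2}(1+\|l\|)^{-2\alpha}\}\le Ct_0^{-1/2}+C(nt_0^{1/2})^{d/(2\alpha)}
$$
whenever $nt_0^{1/2}\ge1$. Take $t_0^{-1/2}=n^{d/(2\alpha+d)}$.

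(b) Let $P_f=\pN(f,I)$. The law $p_V$ is the average of $P_{z\psi}$ over $z\sim\pN(0,1)$, so
\begin{equation}\label{eq:KLmix}
\KL(p_V\|p_*)=\E\KL(P_{z\psi}\|p_*)-\tfrac12\log(1+S).
\end{equation}
For $l\ne0$, let $\mathcal{H}_l$ be the real subspace of $\R^n$ belonging to the frequencies $\pm l$. A stationary Gaussian law has constant mean and a symmetric circulant covariance. It is therefore unchanged if the sign of the component in $\mathcal{H}_l$ is reversed, and the same is true of $p_*$.

Let $f'$ be obtained from $f=z\psi$ by giving these components independent uniform signs. Then $\KL(P_f\|p_*)=\E\KL(P_{f'}\|p_*)$, which is at least the mutual information between the signs and an observation from $P_{f'}$. This information is a sum over the subspaces $\mathcal{H}_l$. Each term is the information in a Gaussian channel with unit noise variance and input $\pm w_l$, where $w_l^2\ge z^2\beta_l$. It exceeds a positive absolute constant when $|z|\ge1$ and $\beta_l\ge1$.

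Since $n^{1/(2\alpha)}=o(N)$, the number of $l$ with $\beta_l\ge1$ is of order $n^{d/(2\alpha)}$. The event $|z|\ge1$ has positive probability, and the last term in \eqref{eq:KLmix} is $O(\log n)$. The claim follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bayes}]
Integrate the inequality $p_G(y)\ge e^{-\Pen_\delta(V)}p_V(y)$ with respect to the Markov kernel and $\pi$. This gives
$$
p_G(z)\ge p_\pi(z)\int e^{-\Pen_\delta(V)}\pi(\mathrm{d}V\mid z).
$$
Now apply Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mse}]
Let $\Pi$ and $\Pi_y$ denote the joint prior and posterior of $x$ and the latent variables. Put $Q(y)=y^{\top}(I+\Sigma_V)^{-1}y$ and $U=\log\det(I+\Sigma_V)+2\Pen_\delta(V)$. We may assume that $U<\infty$. Bayes' formula and Theorem~\ref{thm:main} give
\begin{equation}\label{eq:gibbs}
\int\|x-y\|^2\md\Pi_y+2\KL(\Pi_y\|\Pi)=-2\log\{(2\pi)^{n/2}p_G(y)\}\le Q(y)+U.
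\end{equation}
In particular, all the expectations below are finite. Note also that $\E Q(y)\le Q(f)+ns^2$.

(a) We use the argument of Leung and Barron (2006) and Dalalyan and Tsybakov (2008). The Jacobian of $\hat x(y)$ is the posterior covariance $C_y$ of $x$. By Stein's identity and $2s^2\le1$,
$$
\E\|\hat x-f\|^2=\E\{\|\hat x-y\|^2+2s^2\tr C_y\}-ns^2\le\E\int\|x-y\|^2\md\Pi_y-ns^2.
$$
By \eqref{eq:gibbs}, this is at most $Q(f)+U$.

(b) We control the number of active cells, as in the analysis of sparse priors by Castillo et al.\ (2015). Take $\delta=1$ and $V\in\mathcal{V}$. Write $\varepsilon=y-f$ and $\mathcal{E}=\E\int\|x-f\|^2\md\Pi_y$. Expanding the square in \eqref{eq:gibbs} gives
\begin{equation}\label{eq:basic}
\frac{\mathcal{E}}2+\E\KL(\Pi_y\|\Pi)\le\frac{Q(f)+U}{2}+\E\int\varepsilon^{\top}(x-f)\md\Pi_y.
\end{equation}

Put $t_0=n^{-3A-2}/4$ and $\theta=4\log(2^{p/2}m)$. Let $J$ be the random set of cells in which some variance process has mass greater than $t_0$, and let $x'$ be the contribution to $x$ from the other cells. Under $\Pi$ the cells are independent. By Markov's inequality, cell $j$ belongs to $J$ with probability at most $p\sigma^2|\D_j|/t_0$. The choice \eqref{eq:param} gives $e^{\theta}p\sigma^2/t_0\le1$, so $\int e^{\theta|J|}\md\Pi\le e$.

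Given the variances, $x'$ is centred Gaussian with total variance at most $t_0mn^{2A}\le n^{-2}/4$. The conditional mean of $\exp(n^2\|x'\|^2)$ is therefore at most $\sqrt2$. The Donsker--Varadhan inequality now gives
\begin{equation}\label{eq:DV}
\int(\theta|J|+n^2\|x'\|^2)\md\Pi_y\le\KL(\Pi_y\|\Pi)+2.
\end{equation}

Let $P_J$ be the orthogonal projection onto the span of $f$ and the columns of $\Phi$ on the cells in $J$. Its rank is at most $p|J|+1$. Define
$$
H=\log\sum_J\exp\{(\|P_J\varepsilon\|^2-\theta|J|)/4\},
$$
where the sum is over all sets of cells. Since $\E\exp(\|P_J\varepsilon\|^2/4)\le2^{(p|J|+1)/2}$, we have $\E e^H\le\sqrt2(1+1/m)^m$. Hence $\E H\le2$.

We have $(I-P_J)(x-f)=(I-P_J)x'$ and $\|P_J\varepsilon\|^2\le4H+\theta|J|$. Therefore
$$
\varepsilon^{\top}(x-f)\le4H+\theta|J|+\frac{\|x-f\|^2}{4}+\frac{\|\varepsilon\|^2}{4n^2}+n^2\|x'\|^2.
$$
Inserting this and \eqref{eq:DV} into \eqref{eq:basic} yields $\mathcal{E}\le2Q(f)+2U+44$.

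Finally, $\log(1+w)\le\{1+\log(1+w)\}\,w/(1+w)$ for $w\ge0$, and $\tr\Sigma_V\le n^{3A}$. So $\log\det(I+\Sigma_V)\le C\df(V)\log n$. Corollary~\ref{cor:bic}, with $q=4$, bounds $\Pen_1(V)$ and completes the proof.
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=2pt}
\item Agapiou, S. and S. Wang (2024). Laplace priors and spatial inhomogeneity in Bayesian inverse problems. \emph{Bernoulli} 30, 878--910.
\item Alaoui, A. and M. W. Mahoney (2015). Fast randomized kernel ridge regression with statistical guarantees. In \emph{Advances in Neural Information Processing Systems} 28.
\item Bach, F. (2017). On the equivalence between kernel quadrature rules and random feature expansions. \emph{J. Mach. Learn. Res.} 18(21), 1--38.
\item Bevilacqua, M. and H. Araya (2026). Kriging beyond Gaussianity: fixed-domain asymptotic optimality. Preprint, arXiv:2610.24115.
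\item Bolin, D. (2014). Spatial Mat\'ern fields driven by non-Gaussian noise. \emph{Scand. J. Statist.} 41, 557--579.
\item Bolin, D., X. Jin, A. B. Simas, and J. Wallin (2026). A unified and computationally efficient non-Gaussian statistical modeling framework. Preprint, arXiv:2602.23987.
\item Bolin, D. and J. Wallin (2020). Multivariate type G Mat\'ern stochastic partial differential equation random fields. \emph{J. Roy. Statist. Soc. Ser. B} 82, 215--239. arXiv:1606.08298.
\item Castillo, I., J. Schmidt-Hieber, and A. van der Vaart (2015). Bayesian linear regression with sparse priors. \emph{Ann. Statist.} 43, 1986--2018.
\item Dalalyan, A. and A. B. Tsybakov (2008). Aggregation by exponential weighting, sharp PAC-Bayesian bounds and sparsity. \emph{Mach. Learn.} 72, 39--61.
\item Derezi\'nski, M., F. Liang, and M. W. Mahoney (2020). Exact expressions for double descent and implicit regularization via surrogate random design. In \emph{Advances in Neural Information Processing Systems} 33. arXiv:1912.04533.
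\item Donoho, D. L. and I. M. Johnstone (1994). Ideal spatial adaptation by wavelet shrinkage. \emph{Biometrika} 81, 425--455.
\item Foster, D. P. and E. I. George (1994). The risk inflation criterion for multiple regression. \emph{Ann. Statist.} 22, 1947--1975.
\item Fuglstad, G.-A., D. Simpson, F. Lindgren, and H. Rue (2015). Does non-stationary spatial data always require non-stationary random fields? \emph{Spat. Stat.} 14, 505--531.
\item Gerchinovitz, S. (2013). Sparsity regret bounds for individual sequences in online linear regression. \emph{J. Mach. Learn. Res.} 14, 729--769.
\item Griffin, J. E. and P. J. Brown (2010). Inference with normal-gamma prior distributions in regression problems. \emph{Bayesian Anal.} 5, 171--188.
\item Kleiber, W. and D. Nychka (2012). Nonstationary modeling for multivariate spatial processes. \emph{J. Multivar. Anal.} 112, 76--91.
\item Kuusela, M. and M. L. Stein (2018). Locally stationary spatio-temporal interpolation of Argo profiling float data. \emph{Proc. Roy. Soc. A} 474, 20180400.
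\item Last, G. and M. Penrose (2017). \emph{Lectures on the Poisson Process}. Cambridge University Press.
\item Leung, G. and A. R. Barron (2006). Information theory and mixing least-squares regressions. \emph{IEEE Trans. Inform. Theory} 52, 3396--3410.
\item Lindgren, F., H. Rue, and J. Lindstr\"om (2011). An explicit link between Gaussian fields and Gaussian Markov random fields: the stochastic partial differential equation approach. \emph{J. Roy. Statist. Soc. Ser. B} 73, 423--498.
\item Mutn\'y, M., M. Derezi\'nski, and A. Krause (2020). Convergence analysis of block coordinate algorithms with determinantal sampling. In \emph{Proceedings of AISTATS} 23.
\item Palmer, J. A., D. P. Wipf, K. Kreutz-Delgado, and B. D. Rao (2006). Variational EM algorithms for non-Gaussian latent variable models. In \emph{Advances in Neural Information Processing Systems} 18.
\item Seeger, M. W., S. M. Kakade, and D. P. Foster (2008). Information consistency of nonparametric Gaussian process methods. \emph{IEEE Trans. Inform. Theory} 54, 2376--2382.
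\item Seeger, M. W. and H. Nickisch (2011). Large scale Bayesian inference and experimental design for sparse linear models. \emph{SIAM J. Imaging Sci.} 4, 166--199.
\item Shtarkov, Y. M. (1987). Universal sequential coding of single messages. \emph{Probl. Inf. Transm.} 23, 175--186.
\item Wallin, J. and D. Bolin (2015). Geostatistical modelling using non-Gaussian Mat\'ern fields. \emph{Scand. J. Statist.} 42, 872--890.
\end{list}

\end{document}
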